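\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathit{Id}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Random Backpropagation in Linear Networks:\\ The Convergence of the Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random backpropagation (RBP) trains a neural network by sending errors backward through fixed random matrices. For linear networks with one hidden layer, forward matrices $A_1,A_2$, and feedback matrix $C$, Baldi, Sadowski, and Lu proved that the product $CA_2A_1$ converges. They left open whether the weights themselves converge, and showed that this would follow from the discreteness of a certain algebraic set. We first observe that discreteness fails as soon as the layers have three neurons. We then settle the question by a different method. For all layer sizes, data, feedback matrices, and initial conditions, $A_1$ and $CA_2$ converge. For $C\neq0$, the matrix $A_2$ also converges from every initial condition if and only if an explicit rank condition holds, which is the case for almost every $C$. Finally, we show that the restriction to one hidden layer is necessary. With any larger number of hidden layers, even of width two, there are bounded solutions along which the error tends to its minimum while the first layer rotates forever.
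\end{abstract}

\section{Introduction}

Backpropagation needs backward weights that are exact copies of the forward weights, which is difficult to arrange in a physical neural system. Lillicrap et al.\ \cite{lillicrap} discovered that learning remains possible when the backward weights are random and fixed. The resulting algorithm is known as random backpropagation (RBP), or feedback alignment. In its skipped variant (SRBP) the output error is sent directly to every hidden layer \cite{bsl,nokland}. Neither algorithm follows the gradient of the error, and so even in linear networks two separate questions arise: (1) does the input-output map converge; and (2) do the weights converge? Since many weight configurations implement the same map, a positive answer to the first question leaves room for weights that drift indefinitely.

For one hidden layer, the first question was answered in \cite{lillicrap} for special initial conditions, and by the Partial Convergence Theorem of Baldi, Sadowski, and Lu \cite[Theorem 8]{bsl} for arbitrary ones. These authors also raised the second question. They answered it for chains, for networks with one input and one output, and for two kinds of autoencoders with white data: those with one hidden neuron, and those with two neurons per layer and identity feedback. Later, Girotti, Mitliagkas, and Gidel \cite{girotti} obtained convergence, with rates, when the data, the feedback, and the initial weights are aligned so that the equations split into scalar chains. Song, Xu, and Lafferty \cite{song} treated very wide, randomly initialized networks. Garg and Vempala \cite{garg} described the fixed points for low-rank matrix factorization, and proved that the feedback error vanishes for a variant in which the top layer is kept optimal. To our knowledge, the second question has remained open for general three-layer linear networks.

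Here we answer it completely. After fixing the notations, we make a few observations that explain why the existing methods stop short. We then prove that partial convergence can always be upgraded to convergence of $A_1$ and $CA_2$ (Theorem 1), determine exactly when the whole top layer converges (Theorem 2), and show that the weights need not converge once a second hidden layer is added (Theorem 3).

\section{Setting, Notations, and the Learning Equations}

We use the setting of \cite{bsl}. A linear architecture ${\cal A}[N_0,\ldots,N_L]$ has adjustable matrices $A_i$ of size $N_i\times N_{i-1}$ and computes the product $P=A_L\cdots A_1$. The inputs $I$ and the targets $T$ enter the quadratic error through $\Sigma_{II}=E(II^T)$ and $\Sigma_{TI}=E(TI^T)$. A dot denotes a time derivative, norms are Euclidean, and a scalar added to a matrix stands for that multiple of the identity $\Id$.

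\subsection{The Learning Equations}

With fixed feedback matrices $C_i$ of size $N_i\times N_L$, and $C_L=\Id$, the averaged SRBP equations are:
\be
\dot A_i=C_i(\Sigma_{TI}-P\Sigma_{II})A_1^T\cdots A_{i-1}^T,\qquad i=1,\ldots,L
\label{eq:deep}
\ee
RBP is the special case where $C_i$ is the product of the backward matrices above layer $i$. With one hidden layer the two algorithms coincide. Writing $C=C_1$, they give:
\be
\dot A_1=C(\Sigma_{TI}-A_2A_1\Sigma_{II}),\qquad
\dot A_2=(\Sigma_{TI}-A_2A_1\Sigma_{II})A_1^T
\label{eq:three}
\ee
We write $\Sigma=\Sigma_{II}$ and assume that it is positive definite. Nothing is lost by this: $\Sigma_{TI}$ vanishes on $\ker\Sigma$, so the restriction of $A_1$ to $\ker\Sigma$ is constant and does not affect the other variables. Let:
\[
P_*=\Sigma_{TI}\Sigma^{-1},\qquad A=A_1,\qquad W=CA_2,\qquad M=CP_*
\]
Then $(A,W)$ satisfies the closed system:
\be
\dot A=U\Sigma,\qquad \dot W=\dot AA^T,\qquad\text{where } U=M-WA
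\label{eq:AW}
\ee

\subsection{The Partial Convergence Theorem}

The analysis in \cite{bsl} rests on two symmetric matrices, the first of which also appears in \cite{lillicrap}:
\be
K=W+W^T-AA^T,\qquad V=WW^T-AM^T-MA^T
\ee
They satisfy $\dot K=0$ and $\dot V=-2U\Sigma U^T$. The Partial Convergence Theorem states that $A$ and $W$ are bounded, that $U$ is square integrable, and that $U\to0$. All limit points of a solution therefore lie in the algebraic set:
\be
{\cal F}=\{(A,W):\ U=0,\ K=K(0),\ V=V(\infty)\}
\ee
If ${\cal F}$ is discrete, then $A$ and $W$ converge \cite[Theorem 9]{bsl}. Discreteness is proved in \cite[Theorem 10]{bsl} for ${\cal A}[2,2,2]$ with $\Sigma_{II}=\Sigma_{TI}=C=\Id$, and it is suggested there that it might hold in general.

\section{Observations}

\head{Fact 1:} The Partial Convergence Theorem has a short proof, which we recall. Since $\Tr K$ is constant, $\|A\|^2=O(1+\|W\|)$. Since $\Tr V=\|W\|^2-2\Tr(AM^T)$ does not increase, $W$ and $A$ are bounded. Thus $V$ is bounded and $U$ is square integrable. As $\dot U$ is bounded, $U\to0$. The matrix $A_2$ obeys a linear equation with bounded coefficients, so it exists for all times.

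\head{Fact 2:} The set ${\cal F}$ need not be discrete. Take ${\cal A}[N,N,N]$ with $\Sigma_{II}=\Sigma_{TI}=C=\Id$, and for $a\in\R^{N-1}$ let:
\[
A=W=\begin{bmatrix}-1&a^T\\0&\Id\end{bmatrix}
\]
Then $U=0$ and $K=-V=\diag(-3-\|a\|^2,\Id)$. For $N\geq3$, each sphere $\|a\|=\text{const}>0$ gives a continuum of points in the same set ${\cal F}$.

\head{Fact 3:} Equation \ref{eq:AW} is the steepest descent of $\frac12\Tr V$ among the directions $(D,DA^T)$, for the metric $\Tr(D\Sigma^{-1}D^T)$. In other words, it is a sub-Riemannian gradient flow. Bounded trajectories of ordinary polynomial gradient flows converge by the {\L}ojasiewicz inequality, but those of sub-Riemannian ones can accumulate on a closed curve \cite{dko}. The inequality does fail here, since Fact 2 shows that $\Tr V$ is not locally constant on the set of fixed points.

\section{Mathematical Analysis}

\subsection{General Considerations}

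By Fact 2, the values of $K$ and $V$ do not determine the limit, and we must use the way in which a solution approaches ${\cal F}$. We first discard the rows of $A$ that converge exponentially fast. Each limit point of the remaining system gives a factorization of one fixed matrix polynomial. The slow decay of the remaining rows forces this polynomial to have as many positive eigenvalues as possible at each real eigenvalue of $W$, and this makes the corresponding part of the factorization unique. The non-real eigenvalues of $W$ are handled by an integration by parts.

The uniqueness step was suggested by the sign condition of Ran and Rodman \cite{ranrodman}, which governs the uniqueness of invariant maximal semidefinite subspaces in an indefinite inner product. We prove directly what we need. Theorems 2 and 3 also use two standard results.

\head{Exponential Dichotomy} \cite{coppel}: Let the continuous matrix $S(t)$ tend to a symmetric positive semidefinite matrix of rank $\rho$, and let $\epsilon>0$ be smaller than every positive eigenvalue of the limit. Then the solutions of $\dot y=-Sy$ that are $O(e^{-\epsilon t})$ form a space of dimension $\rho$. For each continuous $f=O(e^{-\epsilon t})$, the equation $\dot y=-Sy+f$ has a solution that is $O(e^{-\epsilon t})$.

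\head{Invariant Manifolds} \cite{kelley,vanderbauwhede}: At a fixed point, a smooth vector field has a locally invariant $C^3$ center manifold, which is tangent to the center subspace and contains all nearby fixed points. A $C^2$ vector field has a local stable manifold, which is tangent to the stable subspace and consists of solutions converging to the fixed point.

\subsection{The General Three-Layer Linear Case: ${\cal A}[N_0,N_1,N_2]$}

\head{Theorem 1:} [Full Convergence Theorem] For all layer sizes, all data, all feedback matrices $C$, and all initial conditions, the matrices $A_1(t)$ and $CA_2(t)$ in Equation \ref{eq:three} converge as $t\to\infty$.

\head{Proof:} We derive a reduced system, and then show through four lemmas that it has only one limit point.

\head{Derivation of the Reduced System:} Let:
\be
{\cal Z}=\{v\in\R^{N_1}:\ \dot A^Tv=O(e^{-ct})\text{ for some }c>0\}
\label{eq:Z}
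\ee
This is a linear subspace, so a single $c>0$ serves for all its elements. If ${\cal Z}=\R^{N_1}$, then $A$ and $W$ converge and we are done. Otherwise, note that Equation \ref{eq:AW} keeps its form under orthogonal changes of basis in the hidden layer. Choose a basis whose last vectors span ${\cal Z}$, and write accordingly:
\[
A=\begin{bmatrix}X\\Y\end{bmatrix},\qquad
W=\begin{bmatrix}W_{11}&W_{12}\\W_{21}&W_{22}\end{bmatrix},\qquad
M=\begin{bmatrix}M_1\\M_2\end{bmatrix}
\]
Since $\dot W_{21}=\dot YX^T$, both $Y$ and $W_{21}$ converge at rate $e^{-ct}$. The conservation of $K$ gives $W_{12}=K_{12}+XY^T-W_{21}^T$. Hence the upper block of $U$ is:
\[
\big[M_1-(K_{12}-W_{21}^T)Y\big]-W_{11}X-X\big[Y^TY\big]
\]
Each bracket is constant up to $O(e^{-ct})$. We rename $X$ and $W_{11}$ as $A$ and $W$, and call the limits of the two brackets $M$ and $G$. It remains to prove convergence for a bounded solution of:
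\be
\dot A=U\Sigma+O(e^{-ct}),\qquad \dot W=\dot AA^T,\qquad U=M-WA-AG
\label{eq:red}
\ee
where $A$ is $n\times N_0$, $W$ is $n\times n$, $G$ is symmetric, and:
\be
\text{there is no }v\neq0\text{ for which }\dot A^Tv\text{ decays exponentially.}
\label{eq:slow}
\ee

For this system we define:
\[
H=G+A^TA,\qquad K=W+W^T-AA^T,\qquad V=WW^T+AGA^T-AM^T-MA^T
\]
Differentiation gives:
\be
\dot K=0,\qquad \dot V=-\dot AU^T-U\dot A^T,\qquad \dot U=-W\dot A-\dot AH
\label{eq:derivs}
\ee
As in Fact 1, $U$ and $\dot A$ are square integrable and tend to zero. Moreover, $V$ has a limit $V_\infty$, and:
\be
V-V_\infty=\Gamma+O(e^{-ct}),\qquad\text{where }\Gamma(t)=2\int_t^\infty U\Sigma U^T\,ds
\label{eq:gamma}
\ee
Let $\Omega$ be the set of limit points of $(A(t),W(t))$. It is compact and connected, and on it $U=0$ and $V=V_\infty$.

\head{A Fixed Matrix Polynomial:} Let $\Pi(\lambda)$ be the symmetric matrix of the following quadratic form on $\R^n\times\R^{N_0}$, which does not depend on time:
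\be
q_\lambda(v,\eta)=\eta^T(G+\lambda)\eta-2v^TM\eta-v^T(\lambda^2-\lambda K+V_\infty)v
\ee
For $(A,W)$ on the solution or in $\Omega$, define the linear map $F(\lambda):(v,\eta)\mapsto(y,b)$ by:
\be
b=\eta-A^Tv,\qquad y=(W^T-\lambda)v+Ab
\ee
Its determinant is $\det(W-\lambda)$. Substitute $\eta=A^Tv+b$ in $q_\lambda$. The terms quadratic in $v$ have matrix $V-V_\infty-(W-\lambda)(W^T-\lambda)$. The mixed terms are $-2v^T[U+(W-\lambda)A]b$. The terms quadratic in $b$ have matrix $H+\lambda-A^TA$. Thus:
\be
q_\lambda=v^T(V-V_\infty)v-2v^TUb+b^T(H+\lambda)b-\|y\|^2
\label{eq:identity}
\ee
In particular, every point of $\Omega$ gives a factorization:
\be
\Pi(\lambda)=F(\lambda)^TJ(\lambda)F(\lambda),\qquad J(\lambda)=\diag(-\Id,\,H+\lambda)
\label{eq:factor}
\ee
and so $\det\Pi(\lambda)=(-1)^n\det(W-\lambda)^2\det(H+\lambda)$ on $\Omega$. This leaves finitely many possibilities for the characteristic polynomials of $W$ and $H$. Since $\Omega$ is connected, both are constant on $\Omega$. Therefore the eigenvalues of $W(t)$ and $H(t)$ converge.

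We will show that any two points $(A,W)$ and $(A',W')$ of $\Omega$ satisfy:
\be
(A-A')^Tv=0\qquad\text{and}\qquad (W-W')^Tv=0
\label{eq:goal}
\ee
for every generalized eigenvector $v$ of $W^T$.

\head{Lemma 1:} Equation \ref{eq:goal} holds for the generalized eigenvectors with non-real eigenvalues.

\head{Proof:} For $(A,W)$ in a small compact neighborhood of $\Omega$, let $Q$ be the spectral projector of $W^T$ for all the eigenvalues close to the non-real limiting eigenvalues. It is real and depends smoothly on $W$. Let $\Phi(A,W)$ be the orthogonal projector onto the graph:
\[
\{(v,A^Tv,W^Tv):\ v\in{\rm range}\,Q\}
\]
It suffices to prove that $\Phi$ converges along the solution, for then this graph is the same at all points of $\Omega$.

Suppose that $Q^TD=0$. Replacing $(A,W)$ by $(A+sD,W+sDA^T)$ changes neither $A^Tv$ nor $W^Tv$ for $v\in{\rm range}\,Q$. This range therefore stays invariant, with the same eigenvalues, and $\Phi$ is unchanged for small $s$. It follows that, for any $D$, the derivative of $\Phi$ in the direction $(D,DA^T)$ depends only on $Q^TD$. On the other hand, Equation \ref{eq:derivs} gives:
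\[
Q^T\dot U=-W(Q^T\dot A)-(Q^T\dot A)H
\]
On the space $\{D:D=Q^TD\}$, each eigenvalue of the map $D\mapsto WD+DH$ is the sum of a non-real eigenvalue of $W$ and a real eigenvalue of $H$. So this map has an inverse that depends smoothly on $(A,W)$. Consequently $\dot\Phi=\Lambda\dot U$, for a linear map $\Lambda$ depending smoothly on $(A,W)$. Then:
\[
\frac{d}{dt}(\Phi-\Lambda U)=-\dot\Lambda U=O(\|\dot A\|\,\|U\|)
\]
The right side is integrable and $U\to0$, so $\Phi$ converges. \hfill$\Box$

\medskip
Now fix a real limiting eigenvalue $\mu$ of $W$, and put $N=W^T-\mu$. From here on, $Q$ is the spectral projector of $W^T$ for the eigenvalues inside a small fixed circle around $\mu$, and ${\cal V}_t$ is the range of $Q(t)$ for large $t$. The next lemma is the only place where Equation \ref{eq:slow} is used.

\head{Lemma 2:} As $t\to\infty$, uniformly over $v\in{\cal V}_t$:
\be
\|U^Tv\|^2+e^{-ct}\|v\|^2=o(v^T\Gamma v)
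\ee
In particular, $\Gamma(t)$ is positive definite on ${\cal V}_t$ for large $t$.

\head{Proof:} See the Appendix.

\head{Lemma 3:} Let $p$ be the number of positive eigenvalues of $H+\mu$ on $\Omega$. Then $\Pi(\mu)$ has at least $p$ positive eigenvalues.

\head{Proof:} We evaluate Equation \ref{eq:identity} at a large finite time $t$. There is a subspace $E_t$ of dimension $p$ on which $b^T(H+\mu)b\geq\gamma\|b\|^2$, with $\gamma>0$ independent of $t$. The space:
\[
{\cal L}_t=\{(v,b)\in\R^n\times E_t:\ Nv+Ab=0\}
\]
has dimension at least $p$, and $y=0$ on it. For $(v,b)\in{\cal L}_t$, write $v_1=Qv$, $v_2=v-v_1$, and $g=v_1^T\Gamma v_1$. We have $Nv_2=-(\Id-Q)Ab$, and $N$ has a uniformly bounded inverse on the range of $\Id-Q$. Hence $\|v_2\|=O(\|b\|)$. Since $\Gamma$ is positive semidefinite and tends to zero:
\[
v^T\Gamma v\geq\tfrac12g-v_2^T\Gamma v_2=\tfrac12g-o(\|b\|^2)
\]
By Lemma 2 and $U\to0$, both $v^TUb$ and $e^{-ct}\|v\|^2$ are $o(g+\|b\|^2)$. Equations \ref{eq:gamma} and \ref{eq:identity} now give, uniformly on ${\cal L}_t$:
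\[
q_\mu\geq\tfrac12g+\gamma\|b\|^2-o(g+\|b\|^2)
\]
For large $t$ this is positive unless $g=0$ and $b=0$, in which case $v=0$. As $(v,b)\mapsto(v,\eta)$ is a linear bijection, $q_\mu$ is positive definite on a space of dimension at least $p$. \hfill$\Box$

\head{Lemma 4:} Equation \ref{eq:goal} holds for the generalized eigenvectors with eigenvalue $\mu$.

\head{Proof:} Let $\Pi=F^TJF=F'^TJ'F'$ be the factorizations given by the two points, and let $R=F'F^{-1}$. This is a rational function of $\lambda$ satisfying $R^TJ'R=J$. We claim that it has no pole at $\mu$. All estimates below are for $\lambda<\mu$ tending to $\mu$.

For such $\lambda$, $F$ is invertible and $J$ has exactly $p$ positive eigenvalues. Hence $\Pi(\lambda)$ has exactly $p$ positive eigenvalues. By Lemma 3 and continuity, they stay above some $\gamma>0$. The matrix absolute value of $\Pi$ therefore satisfies:
\[
|\Pi|\leq\frac2\gamma\,\Pi^2-\Pi
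\]
Since $F$ and $J$ are bounded, Equation \ref{eq:factor} gives $z^T|\Pi|z=O(\|Fz\|^2)$, uniformly in $z$. The same holds with $F'$ in place of $F$. By the Cauchy--Schwarz inequality:
\[
(F'z')^TJ'R\,(Fz)=z'^T\Pi z=O(\|F'z'\|\,\|Fz\|)
\]
As $F$ and $F'$ are invertible, $J'R$ is bounded.

Let $\pi_0$ be the orthogonal projector onto $\ker J'(\mu)$. The matrix $J'(\lambda)$ commutes with $\pi_0$, equals $\lambda-\mu$ on its range, and has a bounded inverse on its kernel. Thus $R_1=(\Id-\pi_0)R$ is bounded, and so is:
\[
(\lambda-\mu)(\pi_0R)^T(\pi_0R)=J-R_1^TJ'R_1
\]
Hence $R=O(|\lambda-\mu|^{-1/2})$. A rational function with this bound has no pole at $\mu$, which proves the claim.

From the definitions, $R$ maps $(y,0)$ to $(y',b')$, where:
\[
v=(W^T-\lambda)^{-1}y,\qquad b'=(A-A')^Tv,\qquad y'=y-(W-W')^Tv+A'b'
\]
So neither $(A-A')^T(W^T-\lambda)^{-1}$ nor $(W-W')^T(W^T-\lambda)^{-1}$ has a pole at $\mu$. Taking residues gives $(A-A')^TQ=0$ and $(W-W')^TQ=0$. \hfill$\Box$

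\medskip
The generalized eigenvectors of $W^T$ span the whole space. By Lemmas 1 and 4, $\Omega$ is a single point, and the reduced system converges. In the original system, $X$ and $W_{11}$ therefore converge. The blocks $Y$, $W_{21}$, and $W_{22}$ converge exponentially, and $W_{12}=K_{12}+XY^T-W_{21}^T$ converges as well. This proves Theorem 1. \hfill$\Box$

\subsection{The Top Layer}

When $C$ is injective, Theorem 1 already gives the convergence of $A_2$. In general, part of $A_2$ is invisible to the learning channel, and its behavior is decided by a rank.

\head{Theorem 2:} Assume that $C\neq0$. Every solution $(A_1,A_2)$ of Equation \ref{eq:three} converges to a fixed point if and only if:
\be
\rank(C\Sigma_{TI})=\min(N_1,\rank\Sigma_{TI})
\label{eq:rank}
\ee
In particular, for any layer sizes and data, if $C$ is drawn from a distribution with a density, then with probability one all the weights converge from every initial condition.

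\head{Proof:} We return to the variables of Equation \ref{eq:AW}. By Theorem 1 they have limits $A_\infty,W_\infty$, with $W_\infty A_\infty=M$. Equation \ref{eq:rank} says that $\rank M=\min(N_1,\rank P_*)$. It fails only when $C$ belongs to a proper algebraic set, so the last statement follows from the first. Let $S=A\Sigma A^T$. There are three cases.

\medskip\noindent
{\it Case 1: $\rank M=N_1$.} Then $A_\infty$ has rank $N_1$, so $S_\infty$ is positive definite. The equation $\dot A_2=\Sigma_{TI}A^T-A_2S$ gives $A_2\to\Sigma_{TI}A_\infty^TS_\infty^{-1}$.

\medskip\noindent
{\it Case 2: $\rank M=\rank P_*$.} Then $\ker M=\ker P_*$, so $P_*=\Theta M$ for some matrix $\Theta$, and:
\[
\frac d{dt}(A_2-\Theta W)=-(A_2-\Theta W)S
\]
It suffices to show that every solution of $\dot y=-Sy$ converges. Let $\rho=\rank A_\infty$, and take $\epsilon\leq c$ small enough for the exponential dichotomy. The solutions that are $O(e^{-\epsilon t})$ form a space ${\cal D}$ of dimension $\rho$. We now produce the other solutions. With ${\cal Z}$ as in Equation \ref{eq:Z}, let:
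\[
{\cal T}=\{(z,v)\in{\cal Z}\times\R^{N_1}:\ A_\infty^T(z-W_\infty^Tv)=0\}
\]
Then $\dim{\cal T}\geq\dim{\cal Z}+N_1-\rho$. For $(z,v)\in{\cal T}$, the function $\tilde y=z-W^Tv$ converges. Since $A^Tz=M^Tv+O(e^{-ct})$, it satisfies:
\be
A^T\tilde y=U^Tv+O(e^{-ct}),\qquad
\frac{d\tilde y}{dt}=-A\Sigma U^Tv=-S\tilde y+O(e^{-ct})
\label{eq:ytilde}
\ee
So $\tilde y$ lies within $O(e^{-\epsilon t})$ of an exact solution, which is unique modulo ${\cal D}$. This defines a linear map from ${\cal T}$ to the space of solutions modulo ${\cal D}$, which has dimension $N_1-\rho$.

If $(z,v)$ is in the kernel of this map, then $\tilde y$ decays exponentially. The first relation in Equation \ref{eq:ytilde} gives $v\in{\cal Z}$, and $z=W_\infty^Tv$ is determined by $v$. The kernel thus has dimension at most $\dim{\cal Z}$, and the map is onto. Hence every solution converges.

\medskip\noindent
{\it Case 3: $\rank M<\min(N_1,\rank P_*)$.} We construct a solution for which $A_2$ does not converge. Take a unit vector $u$ in the range of $C$. Let $\Theta$ be an $N_1\times N_1$ matrix that maps the range of $M$ isometrically into $u^\perp$, and vanishes on the orthogonal complement of this range. For $x(t)\in\R^{N_0}$, put:
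\[
A=\Theta M+ux^T,\qquad W=\Theta^T+u\big(\Theta Mx+\tfrac12\|x\|^2u\big)^T
\]
Then $\dot W=\dot AA^T$ and $U=-u(M^TMx+\frac12\|x\|^2x)^T$. Thus Equation \ref{eq:AW} holds whenever:
\be
\dot x=-\Sigma\big(M^TMx+\tfrac12\|x\|^2x\big)
\label{eq:x}
\ee
The range of $W(0)$ lies in that of $C$, so every such solution comes from a solution of Equation \ref{eq:three}.

At $x=0$, the center subspace of Equation \ref{eq:x} is ${\cal K}=\ker M$. Let $\pi$ be the projector onto ${\cal K}$ along $\Sigma{\cal K}^\perp$. It is orthogonal for the inner product defined by $\Sigma^{-1}$. Hence $\Sigma_0=\pi\Sigma=\pi\Sigma\pi^T$ is symmetric and positive semidefinite, with range ${\cal K}$. Since $\rank P_*>\rank M$, the matrix $P_*$ does not vanish on ${\cal K}$. So there is a unit vector $e\in{\cal K}$ with $\Sigma_0e=\sigma e$, $\sigma>0$, and $P_*e\neq0$.

Parametrize a center manifold by $\pi x=r\omega$, with $\omega$ a unit vector in ${\cal K}$. On it $x=r\tilde x$, where $\tilde x(r,\omega)=\omega+O(r)$ is $C^2$, and:
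\[
\dot r=-\tfrac12r^3\|\tilde x\|^2\,\omega^T\Sigma_0\tilde x,\qquad
\dot\omega=-\tfrac12r^2\|\tilde x\|^2(\Id-\omega\omega^T)\Sigma_0\tilde x
\]
After division by $r^2$, this vector field has the fixed point $(0,e)$, where $dr$ is a left eigenvector of the linearization with eigenvalue $-\sigma/2$. Its stable manifold therefore contains points with $r>0$. In the original time, these give solutions with $x=(\sigma t)^{-1/2}(e+o(1))$.

Suppose that $A_2$ converges along such a solution, and let $\Delta$ be the limit of $P_*-A_2A$. Since $A_\infty=\Theta M$ has kernel ${\cal K}$, we have $\Delta=P_*$ on ${\cal K}$. The fixed point equation $\Delta\Sigma A_\infty^T=0$ gives $\Delta=0$ on $\Sigma{\cal K}^\perp$. Hence $\Delta=P_*\pi$. Using $A^Tu=x$, we get:
\[
\frac d{dt}(A_2u)=(P_*-A_2A)\Sigma x=(\sigma/t)^{1/2}(P_*e+o(1))
\]
Thus $A_2u$ is unbounded, a contradiction. \hfill$\Box$

\subsection{Adding Depth: ${\cal A}[2,\ldots,2]$ and ${\cal A}[2,4,6,2]$}

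Chains ${\cal A}[1,\ldots,1]$ with non-zero feedback weights converge at every depth \cite[Theorem 4]{bsl}. Together with Theorem 1, this might suggest that the weights converge in all linear networks with feedback of full rank. This is false already for ${\cal A}[2,2,2,2]$.

\head{Derivation of the System:} Consider ${\cal A}[2,\ldots,2]$ with $L\geq3$, $\Sigma_{II}=\Id$, $\Sigma_{TI}=0$, and invertible matrices $C_i$. Let:
\[
S=A_1A_1^T,\qquad B=C_1C_2^{-1}A_2,\qquad D=C_1A_L\cdots A_3C_2C_1^{-1},\qquad Z=-DBS
\]
Then Equation \ref{eq:deep} gives $\dot A_1=-DBA_1$, together with a closed system for the symmetric matrix $S$ and the upper layers:
\be
\dot S=Z+Z^T,\qquad \dot B=Z,\qquad \dot A_i=C_iC_1^{-1}Z(A_{i-1}\cdots A_2)^T\quad(i\geq3)
\label{eq:S}
\ee

\head{Theorem 3:} For every $L\geq3$ and all invertible $C_1,\ldots,C_{L-1}$, this network has a bounded solution along which the error tends to its global minimum but $A_1$ does not converge. The first row of $A_1$ has length tending to 1 and polar angle $\theta(t)\sim-\sqrt2\log t$. In ${\cal A}[2,4,6,2]$, with $\Sigma_{II}=\Id$ and suitable feedback matrices of full rank, the same behavior occurs for every $\Sigma_{TI}$.

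\head{Proof:} The mechanism is a loss of stability along a manifold of fixed points, analogous to the hyperbolic case of the bifurcation without parameters studied in \cite{fla}. We analyze Equation \ref{eq:S} near the base point where $A_i=C_iC_{i-1}^{-1}$ for $i\geq4$, and:
\[
S=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad
B=\begin{bmatrix}0&0\\0&1\end{bmatrix},\qquad
D=\begin{bmatrix}0&1\\1&0\end{bmatrix}
\]
With $e_1,e_2$ the standard basis, let $f=BSe_1$, $\rho=\det S$, and $\tau=\Tr(DB)$. All three vanish at the base point, where $df_1$, $df_2$, and $d\rho$ are independent. Since $S_{11}Se_2=S_{12}Se_1+\rho e_2$, we have:
\[
Ze_1=-Df,\qquad Ze_2=-(S_{12}Df+\rho DBe_2)/S_{11}
\]
So the vector field is a linear combination of $f_1$, $f_2$, and $\rho$ with smooth coefficients, and $\{f=0,\ \rho=0\}$ is a manifold of fixed points of codimension 3. The following relations are exact:
\[
\dot\rho=-2\tau\rho,\qquad \dot f=ZSe_1+B(Z+Z^T)e_1
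\]
\[
\frac{d(DB)}{dt}=DZ+\sum_{i\geq3}(C_1A_L\cdots A_{i+1}C_iC_1^{-1})\,Z\,(A_{i-1}\cdots A_2)^T(A_{i-1}\cdots A_2)
\]
At the base point, the factor to the left of $Z$ in each term of the sum is the identity. The factor to its right is a multiple of $e_2e_2^T$, because $A_2e_1=0$. Evaluating the coefficients of $f_1$, $f_2$, and $\rho$ at the base point thus gives:
\be
Z=\begin{bmatrix}-f_2&-\rho\\-f_1&0\end{bmatrix},\qquad
\dot f_1=-f_2,\qquad \dot f_2=-2f_1-\rho,\qquad \dot\tau=-f_1-\rho
\label{eq:lin}
\ee
The non-zero eigenvalues of the linearization are $\pm\sqrt2$, and the center subspace is given by $df_2=0$ and $df_1=-d\rho/2$.

A $C^3$ center manifold has codimension 2 and contains the nearby fixed points. On it $d\rho\neq0$, so by comparing dimensions these fixed points fill the hypersurface $\rho=0$. The vector field on the center manifold therefore equals $\rho Y$, for a $C^1$ tangent vector field $Y$. The derivative of $\rho$ along $Y$ is $-2\tau$. By Equation \ref{eq:lin}, the derivative of $\tau$ along $Y$ is $-1/2$ at the base point. Along the integral curve of $Y$ through the base point, with parameter $s$, we obtain:
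\[
\tau\sim-s/2,\qquad \rho\sim s^2/2\qquad(s\to0)
\]
Start on this curve at a small $s<0$. The actual motion is $\dot s=\rho$. Hence the solution tends to the base point, with $s\sim-2/t$ and $\rho\sim2/t^2$.

Along this solution $S$ is positive definite. Let $A_1$ solve $\dot A_1=-DBA_1$ with $A_1(0)=S(0)^{1/2}$. By uniqueness $A_1A_1^T=S$, so we have a bounded solution of Equation \ref{eq:deep}, with $\det A_1=\sqrt\rho$. Since $BSB^T\to0$, we have $P\to0=P_*$, and the error tends to its minimum. The first row of $A_1$ has squared length $S_{11}\to1$, and its polar angle satisfies:
\[
\dot\theta=-\frac{(DB)_{12}\det A_1}{S_{11}}\sim-\frac{\sqrt2}{t}
\]

For the last statement, let $(X,B,D)$ be the three weight matrices just constructed for $L=3$ and $C_1=C_2=\Id$. In ${\cal A}[2,4,6,2]$, let $C_1$ and $C_2$ be the inclusions of $\R^2$ as the first two coordinates. This is also RBP, with the $4\times6$ backward matrix $[\Id\ \ 0]$ between the hidden layers. Using $2\times2$ blocks, put:
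\[
A_1=\begin{bmatrix}X\\\Id\end{bmatrix},\qquad
A_2=\begin{bmatrix}B-\Id&X\\\Id&0\\0&\Id\end{bmatrix},\qquad
A_3=\begin{bmatrix}D-\Id&B-\Id&X+\Sigma_{TI}\end{bmatrix}
\]
The blocks of $A_2A_1$ are $BX$, $X$, and $\Id$, so $\Sigma_{TI}-P=-DBX=\dot X\to0$. Equation \ref{eq:deep} follows from $\dot B=\dot XX^T$ and $\dot D=\dot X(BX)^T$. \hfill$\Box$

\head{Gradient Descent Equations:} If each $C_i$ in Equation \ref{eq:deep} is replaced by $(A_L\cdots A_{i+1})^T$, one recovers gradient descent, for which the weights converge at every depth \cite{bah}. The rotation in Theorem 3 is thus caused by the fixed feedback.

\section{Conclusion}

With one hidden layer, RBP brings the weights of a linear network to rest from every starting point, for almost every feedback matrix. This holds even though the algebraic set containing the limit points can be a continuum. With two or more hidden layers, convergence of the error no longer implies convergence of the weights, even for bounded solutions (Table \ref{tab:summary}).

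\begin{table}[h!]
\centering
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{3.3cm}|p{5.2cm}|p{6cm}|}
\hline
{\bf Quantity} & {\bf Result in \cite{bsl}} & {\bf Result here}\\ \hline
$A_1$ and $CA_2$ ($L=2$) & Converge if ${\cal F}$ is discrete & Always converge\\ \hline
$A_2$ ($L=2$, $C\neq0$) & Converges if in addition $C$ is injective & Converges from every start if and only if Equation \ref{eq:rank} holds\\ \hline
${\cal F}$ in ${\cal A}[N,N,N]$ & Discrete for $N=2$ (identity data and feedback) & Can contain a continuum for every $N\geq3$\\ \hline
Weights for $L\geq3$ & Converge at width one & Can rotate forever at width two\\ \hline
\end{tabular}
\caption{Convergence of the weights of linear networks under RBP.}
\label{tab:summary}
\end{table}

These results concern the averaged differential equations, and the proof of Theorem 1 gives no rate. The rotating solutions start from special initial conditions. We do not know whether, in deep networks with generic feedback, the weights can fail to converge from a set of initial conditions of positive measure.

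\section*{Appendix: Proof of Lemma 2}

We show that each vector of ${\cal V}_t$ carries its own approximately linear system. Equation \ref{eq:slow} prevents this system from decaying exponentially, and so its present size is negligible compared to its integral over the future. Throughout, the estimates are uniform over unit vectors.

\head{A Linear System:} Let $k$ be the multiplicity of the limiting eigenvalue $\mu$. For $v\in{\cal V}_t$, define:
\[
x_j=U^TN^jv,\qquad x=(x_0,\ldots,x_{k-1})
\]
The characteristic polynomial of $N$ on ${\cal V}_t$ tends to $z^k$. The Cayley--Hamilton theorem then has two consequences. First, $x_k=o(\|x\|)$. Second, for $z$ on the circle defining $Q$, the vector $(z-W^T)^{-1}v$ is a combination of $v,Nv,\ldots,N^{k-1}v$ with bounded coefficients. Since $\dot A^T=\Sigma U^T+O(e^{-ct})$, for unit $v$ we get:
\[
\dot Qv=\frac1{2\pi i}\oint(z-W^T)^{-1}A\dot A^T(z-W^T)^{-1}v\,dz=O(\|x\|+e^{-ct})
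\]

We move vectors along with ${\cal V}_t$ by a variant of Kato's transport \cite{kato}. Fix a large $t_0$, let $\pi_t$ be the orthogonal projector onto ${\cal V}_t$, and for a unit vector $v(t_0)\in{\cal V}_{t_0}$ solve:
\[
\dot v=(\Id-\pi_t)\dot Qv
\]
Using $(\Id-Q)\pi_t=0$ and $Q\dot Q=\dot Q(\Id-Q)$, one finds that $w=(\Id-Q)v$ satisfies $\dot w=-\dot Qw$. Thus $v(t)\in{\cal V}_t$. Also $\dot v\perp v$, so the transport is an isometry from ${\cal V}_{t_0}$ onto ${\cal V}_t$. Along it:
\be
\dot v=O(\|x\|+e^{-ct})
\label{eq:vdot}
\ee
As $\dot N=A\dot A^T$, the derivative of $N^jv$ obeys the same bound for $j<k$. By Equation \ref{eq:derivs}, $\dot U^T=-(H+\mu)\dot A^T-\dot A^TN$. Since $U\to0$, it follows that:
\be
\dot x_j=-(H+\mu)\Sigma x_j-\Sigma x_{j+1}+o(\|x\|)+O(e^{-ct}),\qquad 0\leq j<k
\label{eq:xj}
\ee
Here $x_k$ can be absorbed in the error term, and from now on we read it as zero.

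\head{Lower Bounds:} The argument in this step follows the ODE lemma of Merle and Zaag \cite{mz}. The symmetric matrix $\hat H=\Sigma^{1/2}(H+\mu)\Sigma^{1/2}$ has constant inertia on the compact set $\Omega$. Hence there is $\kappa\in(0,c/2)$ such that, as $t\to\infty$, each eigenvalue of $\hat H(t)$ is either at least $\kappa$ or at most $o(1)$. Let $\pi_+$ be the spectral projector for the first group. Then $\dot\pi_+\to0$, because $\dot H\to0$.

Fix $\epsilon\in(0,\kappa/4)$. For a small $\delta>0$, put $y_j=\delta^{-j}\Sigma^{1/2}x_j$, so that:
\[
\dot y_j=-\hat Hy_j-\delta\Sigma y_{j+1}+o(\|y\|)+O(e^{-ct})
\]
Define:
\[
\alpha=e^{-2\kappa t}+\sum_j\|\pi_+y_j\|^2,\qquad \beta=\sum_j\|(\Id-\pi_+)y_j\|^2
\]
Note that $e^{-ct}\|y\|=o(\alpha+\beta)$. Choosing first $\delta$ small and then $t_\epsilon$ large, we have for all $t\geq t_\epsilon$:
\be
\dot\alpha\leq-2\kappa\alpha+\epsilon(\alpha+\beta),\qquad \dot\beta\geq-\epsilon(\alpha+\beta)
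\label{eq:ab}
\ee

Suppose that some transported vector has $\beta\leq\alpha$ for all $t\geq t_\epsilon$. Then $\alpha$, and hence $x$, decays exponentially. By Equation \ref{eq:vdot}, $v(t)$ converges exponentially to a unit vector $v_\infty$. Then:
\[
\dot A^Tv_\infty=\Sigma x_0+O(e^{-ct}+\|v-v_\infty\|)
\]
decays exponentially, contrary to Equation \ref{eq:slow}.

So every transported vector has $\beta>\alpha$ at some time $t\geq t_\epsilon$. This inequality persists, since $\dot\beta-\dot\alpha\geq(2\kappa-4\epsilon)\alpha>0$ whenever $\beta=\alpha$. By compactness of the unit sphere of ${\cal V}_{t_0}$, it holds for all transported unit vectors after a common time. From then on $\dot\beta\geq-2\epsilon\beta$ and $e^{-2\kappa t}<\beta\leq\|y\|^2\leq2\beta$. We conclude that for each $\epsilon\in(0,\kappa/4)$ there is $\gamma_\epsilon>0$ such that, for all sufficiently large $t$ and all $s\geq0$:
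\be
\|x(t)\|\geq\gamma_\epsilon e^{-\kappa t},\qquad \|x(t+s)\|\geq\gamma_\epsilon e^{-\epsilon s}\|x(t)\|
\label{eq:lower}
\ee
In particular $e^{-ct}=o(\|x\|^2)$, and $\dot x$ and $\dot v$ are both $O(\|x\|)$.

\head{Passing to a Limit:} It remains to prove that $\|x\|^2=o(v^T\Gamma v)$. If this fails, there are times $t_m\to\infty$ and transported unit vectors $v^m$, with associated functions $x^m$, such that:
\be
\int_0^\infty\|U(t_m+s)^Tv^m(t_m)\|^2\,ds=O(\|x^m(t_m)\|^2)
\label{eq:contra}
\ee
By the Arzel\`a--Ascoli theorem, along a subsequence, $x^m(t_m+s)/\|x^m(t_m)\|$ converges to a function $\xi(s)$ and $H(t_m+s)$ converges to a constant matrix $H_*$, uniformly for bounded $s\geq0$. Equations \ref{eq:xj} and \ref{eq:lower} give:
\be
\frac{d\xi_j}{ds}=-(H_*+\mu)\Sigma\xi_j-\Sigma\xi_{j+1},\qquad \xi_k=0,\qquad \|\xi(s)\|\geq\gamma_\epsilon e^{-\epsilon s}
\label{eq:limit}
\ee
for every $\epsilon\in(0,\kappa/4)$.

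For bounded $s$ we have $v^m(t_m+s)-v^m(t_m)=O(\|x^m(t_m)\|)$. Since $U\to0$, it follows that $U(t_m+s)^Tv^m(t_m)/\|x^m(t_m)\|$ tends to $\xi_0(s)$. By Equation \ref{eq:contra} and Fatou's lemma, $\xi_0$ is square integrable on $[0,\infty)$. But $\xi$ solves a linear system with constant coefficients, so $\xi_0$ is an exponential polynomial. Being square integrable, it decays exponentially, together with all its derivatives. Since $\Sigma$ is invertible, the differential equations then show in turn that $\xi_1,\ldots,\xi_{k-1}$ decay exponentially. This contradicts the lower bound in Equation \ref{eq:limit} for small $\epsilon$, and proves Lemma 2. \hfill$\Box$

\end{document}
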